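# Transient Link Overload in Dual Congestion Control: Exact Worst Case, Optimal Pricing and Complexity

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper determines by how much the dual congestion control algorithm can violate the link capacities on its way to equilibrium. The setting is the delay-free fluid model with $\alpha$-fair sources, routes of at most $K$ links and feasible initial rates. When prices are queueing delays, the worst ratio of load to capacity over all networks is shown to equal an explicit constant $\rho^*$, which grows as $K/\ln K$ under proportional fairness. When the links may use any common increasing function of the backlog as their price, the best achievable worst case is $(e/\alpha)\ln K+O(\ln\ln K)$, and a power law attains this estimate. Finally, for queueing-delay prices, data given in binary, and any fixed $K\ge2$, rational $\alpha$ and small $\delta>0$, it is PSPACE-complete to distinguish the networks whose ratio never exceeds $1+\delta$ from those whose ratio reaches $\rho^*-\delta$.**

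## I. Introduction

Congestion control has been part of the Internet since the late 1980s [1]. Its mathematical theory rests on the observation, made in [2] and [3], that the sources and the links can be viewed as jointly solving a utility maximization problem. In the dual algorithm, every link integrates its excess load to form a price, and every source responds to the sum of the prices on its route. The choice of queueing delay as the price gives the standard model of TCP Vegas [4]. A general account can be found in [5].

Lavaei, Doyle and Low [6] pointed out that this theory describes the equilibrium but says little about the way there, during which the capacity constraints may be violated. They showed that the dual algorithm minimizes a natural cost functional, and proposed imposing real-time capacity constraints on the resulting optimal control problem. Their work leaves open how large the violation can be, which link law makes it smallest, and whether it can be predicted for a given network.

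Several works address related questions. The peak rate at a single link with feedback delay is bounded in [7]. The protocol of [8] is designed to avoid overshoot, using explicit max-min feedback. The safe dual gradient method of [9] keeps all iterates feasible by means of safety margins and sign-based price updates, where the ratio of the upward step to the downward step grows linearly with the number of links. These results do not give the worst-case overload of the dual algorithm itself.

This paper answers the three questions for the delay-free model with $\alpha$-fair sources, routes of at most $K$ links and feasible initial rates:

- With queueing-delay prices, the worst ratio of load to capacity is the root $\rho^*$ of a scalar equation that involves only $K$ and $\alpha$. No continuous positive gain function, chosen by a link on the basis of its capacity, does better.
- Gains that vanish at zero price do exponentially better for large $K$. Over all prices that are a common increasing function of the backlog, the optimal worst case is $(e/\alpha)\ln K+O(\ln\ln K)$.
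- With queueing-delay prices and binary data, no polynomial-time algorithm approximates the peak ratio of a given network within any constant factor below $\rho^*$, unless P = PSPACE. This holds even for $K=2$. The constrained optimal control problem proposed in [6] is PSPACE-hard as well.

Some of the tools have known origins. Replacing a maximum by a norm of logarithmic order is standard in online load balancing [10]. The constant $e$ in the lower bound comes from the classical $1/e$ criterion for differential inequalities with a deviating argument [11]. Unequal gains for raising and lowering a price are used in [9]. It is known for the simplex method [12] and for online gradient descent [13] that the path of an optimization algorithm can encode PSPACE computations. Finally, rapidly decreasing weights are used in [14] to make a symmetric network behave as a directed circuit.

The model is introduced in Section II and the problem is posed in Section III. Section IV treats queueing-delay prices, Section V optimizes the price function, and Section VI studies the prediction problem. Section VII concludes the paper, and the longer proofs are collected in the appendix.

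## II. Preliminaries

Let $\mathcal S$ be a finite set of sources and $\mathcal L$ a finite set of links with capacities $c_l>0$. The route of a source is a nonempty set of at most $K$ links, where $K\ge2$. Denote the routing matrix by $R$, the rates by $\mathbf x$ and the link prices by $\mathbf p$. The link loads, route prices and *load ratios* are:

$$\mathbf y=R\mathbf x,\qquad \mathbf q=R^T\mathbf p,\qquad z_l=y_l/c_l \tag{1}$$

The static problem is to maximize $\sum_rU_r(x_r)$ subject to $\mathbf y\le\mathbf c$. Its dual function is:

$$D(\mathbf p):=\max_{\mathbf x}\Big\{\sum_rU_r(x_r)-\mathbf p^T(R\mathbf x-\mathbf c)\Big\}$$

Fix $\alpha>0$, and assume that each $U_r$ is twice continuously differentiable on $(0,\infty)$ with:

$$U_r'(x)>0,\qquad -xU_r''(x)\ge\alpha U_r'(x) \tag{2}$$

The second relation is an equality for the *$\alpha$-fair* utilities $U_r'(x)=w_rx^{-\alpha}$ [15]. The case $\alpha=1$ is proportional fairness.

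### A. Dual algorithm

Each source sets $x_r=U_r'^{-1}(q_r)$. Since $x^\alpha U_r'(x)$ is non-increasing by (2), the following holds for every $\lambda\ge1$:

$$q'\le\lambda q\quad\Longrightarrow\quad U_r'^{-1}(q')\ge\lambda^{-1/\alpha}\,U_r'^{-1}(q) \tag{3}$$

The link law considered in [6] is:

$$\dot p_l=h_l(p_l)\,(y_l-c_l)^+_{p_l} \tag{4}$$

where $(u)^+_p$ equals $u$ if $p>0$, and equals $u^+:=\max(u,0)$ if $p=0$. For a continuous positive gain $h_l$, the variable $b_l=\int_0^{p_l}du/(c_lh_l(u))$ satisfies $\dot b_l=(z_l-1)^+_{b_l}$. Thus $b_l$ is the backlog measured in units of time, and choosing a gain amounts to choosing the price as a function of the backlog.

Accordingly, define a *profile* to be a locally Lipschitz increasing bijection $f:[0,\bar b)\to[0,\infty)$, where $\bar b\le\infty$. This paper studies the link law:

$$p_l=f(b_l),\qquad \dot b_l=\begin{cases}z_l-1,& z_l\ge1\\ \theta\,(z_l-1)^+_{b_l},& z_l<1\end{cases} \tag{5}$$

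with $\theta\in(0,1]$. The classical algorithm has $\theta=1$, whereas a smaller $\theta$ describes a virtual queue that drains slowly. The profile $f(b)=b$ with $\theta=1$ corresponds to $h_l=1/c_l$, i.e. to queueing-delay prices. A profile is called *regular* if it is continuously differentiable near zero with $f'(0)>0$. Every continuous positive gain gives a regular profile.

The closed-loop system has a unique solution as long as the route prices are positive. Prices stay bounded, because a link with a high enough price is underloaded. If the loads are bounded too, the route prices stay away from zero and the solution exists for all time. Moreover:

$$\frac{d}{dt}D(\mathbf p)=-\sum_lc_l(z_l-1)\dot p_l\le0 \tag{6}$$

with equality only if $\dot{\mathbf p}=0$. By LaSalle's principle, the rates of such a solution converge to the optimum of the static problem.

## III. Motivation and problem formulation

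Suppose that a network is in equilibrium and some of its users leave. The remaining rates are feasible, and the event appears harmless. However, the vacated links lower their prices, the sources crossing them accelerate, and other links on the same routes become overloaded before their own prices can catch up.

Call an initial state *feasible* if $q_r(0)>0$ and $z_l(0)\le1$ for all $r$ and $l$. Call $\sup_{t,l}z_l(t)$ the *peak* of the resulting solution. Given $K$, $\alpha$ and $\theta$, define:

$$W(f):=\sup\{\text{peak}\} \tag{7}$$

where the supremum is over all networks with routes of at most $K$ links, all utilities satisfying (2) and all feasible initial states. The size of the network, its capacities and its weights are unrestricted.

This quantity is the headroom that a real-time capacity constraint requires. If the links run (5) with the virtual capacities $c_l/W(f)$, from a state that is feasible for those capacities, then no physical capacity is ever exceeded. The objectives are to evaluate $W$ for the linear profile, to minimize it over all profiles, and to decide whether knowledge of the network yields a better computable guarantee.

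All lower bounds on $W$ below use $\alpha$-fair sources and unit capacities. They therefore remain valid if a link may choose its profile as a function of its capacity.

## IV. Overload under queueing-delay prices

### A. Simple illustrative example

Let $\alpha=\theta=1$ and $f(b)=b$. A single source sends at the rate $1/q$ over two links. The first link has a very large capacity and initial price 1, so that $p_1(t)\approx1-t$. The second has capacity 1 and initial price 0. In the limit of infinite capacity for the first link:

$$\dot q=-2+\frac1q,\qquad q(0)=1,\qquad 0\le t\le1$$

The load ratio $z=1/q$ of the second link climbs toward 2, but it has only one unit of time to do so. Its value $\rho$ at $t=1$ satisfies $\int_1^\rho dz/(z^2(2-z))=1$, which gives $\rho\approx1.91$. It turns out that no network with two-link routes can do worse.

### B. General case

Let $n:=\theta(K-1)$ and define:

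$$\Phi(\rho):=\int_1^\rho\frac{\alpha z^{-\alpha-1}}{n+1-z}\,dz,\qquad 1\le\rho<n+1 \tag{8}$$

This function increases from 0 to infinity. Let $\rho^*$ be the unique solution of $\Phi(\rho^*)=1/n$.

**Theorem 1:** For every $K\ge2$, $\alpha>0$ and $\theta\in(0,1]$:

1. The linear profile $f(b)=b$ satisfies $W(f)=\rho^*$.
2. Every regular profile satisfies $W(f)\ge\rho^*$. This remains true when $R$ is required to have full row rank and the initial state is an equilibrium from which some users have left.

The proof is given in the appendix. For $\theta=1$, the theorem says that $h_l=1/c_l$ is minimax optimal among all continuous positive gains selected on the basis of capacity. This scaling is also the one used in [16] for stability under delay.

For $\alpha=\theta=1$, the equation for $\rho^*$ becomes:

$$\ln\frac{(K-1)\rho^*}{K-\rho^*}=\frac K{\rho^*}+\frac K{K-1} \tag{9}$$

Hence $\rho^*=(1+o(1))K/\ln K$. Some values are:

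| $K$ | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| $\rho^*$ | 1.91 | 2.63 | 3.82 | 6.25 | 34.1 |

The growth is polynomial for every fixed $\alpha$ and $\theta$. Indeed, writing $n=(n+1-z)+(z-1)$ in the identity $n\Phi(\rho^*)=1$ gives:

$$(\rho^*)^{-\alpha}=\int_1^{\rho^*}\frac{\alpha z^{-\alpha-1}(z-1)}{n+1-z}\,dz\le\frac{\alpha\rho^*}{n+1-\rho^*}$$

and therefore:

$$n+1\le\rho^*+\alpha(\rho^*)^{1+\alpha} \tag{10}$$

## V. Optimal price profile

The linear profile suffers because $K-1$ falling prices add up against one rising price. Under the profile $f(b)=b^\gamma$, a source responds instead to the $\ell_\gamma$ norm of the backlogs on its route. This norm falls at a speed of only $\theta(K-1)^{1/\gamma}$, although the response to it is $\gamma$ times steeper. The next theorem shows that balancing these two effects is asymptotically the best that any profile can do. Define:

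$$\psi(\rho):=\rho-1-\ln\rho$$

**Theorem 2:** Let $K\ge2$, $\alpha>0$ and $\theta\in(0,1]$.

1. For $f(b)=b^\gamma$ with $\gamma\ge1$, one has $\alpha\psi(W(f))\le\theta\gamma(K-1)^{1/\gamma}$. In particular, if $K\ge4$ and $\gamma=\ln(K-1)$, then:

$$\alpha\psi(W(f))\le e\,\theta\ln(K-1) \tag{11}$$

2. If any profile $f$ satisfies $W(f)\le\rho$, where $\rho>1$, then for every $s>0$:

$$\alpha\psi(\rho)+(\rho-1)s\ \ge\ e\,\theta\Big(\ln(K-1)+\ln(1-e^{-s})-\alpha\ln\rho\Big) \tag{12}$$

The proof is given in the appendix. In terms of (4), the power law has the gain $h_l(p)=\gamma p^{1-1/\gamma}/c_l$, with (5) specifying how the price leaves zero. For $\gamma>1$ this gain vanishes at the origin, which is how it escapes Theorem 1.

**Corollary 1:** Fix $\alpha>0$ and let $K\to\infty$.

1. For $\theta=1$:

$$\inf_fW(f)=\frac e\alpha\ln K+O(\ln\ln K) \tag{13}$$

2. For fixed $\rho>1$, the supremum of the values $\theta$ for which some profile satisfies $W(f)\le\rho$ is:

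$$(1+o(1))\,\frac{\alpha\psi(\rho)}{e\ln K} \tag{14}$$

Both estimates are attained by $f(b)=b^{\ln(K-1)}$. If only regular profiles are allowed, the supremum in the second part is $O(1/K)$.

*Proof:* Achievability follows from (11). For the converse in (13), it suffices to consider profiles with $W(f)\le(e/\alpha)\ln K$. Apply (12) with $\rho=\max\{W(f),2\}$ and $s=1/\rho$. Since $1-e^{-s}\ge s/2$, this gives:

$$\alpha\rho+1\ge e\big(\ln(K-1)-\ln(2\rho)-\alpha\ln\rho\big)=e\ln K-O(\ln\ln K)$$

For the converse in (14), take $s=1/\ln K$. The last statement follows from Theorem 1 and (10). ■

The first part shows that, with $\theta=1$, no profile provides a headroom that is independent of the route length. The second part gives the cost of a prescribed headroom: the backlog must drain more slowly than it builds up, by a factor of order $\ln K$ for the power law and at least of order $K$ for a regular profile.

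The advantage of (11) appears for long routes. With $\alpha=\theta=1$, it guarantees a ratio of 16.3 at $K=100$, against 34.1 for the linear profile, but it does not improve on $\rho^*$ at $K=10$.

## VI. Predicting the overload of a given network

### A. An exact threshold

The constant $\rho^*$ ignores everything about a network except its route length. Since the closed-loop system is the gradient flow of a convex function, one might expect to compute a much better bound once the network is known. This section shows otherwise.

Let $f(b)=b$ and $\theta=1$, and let all sources be $\alpha$-fair. An *instance* consists of $R$, $\mathbf c$ and feasible initial vectors $\mathbf p(0)$ and $\mathbf x(0)>0$, with rational entries written in binary. These data determine the sources through $x_r=x_r(0)(q_r(0)/q_r)^{1/\alpha}$.

**Theorem 3:** Fix $K\ge2$, a rational $\alpha>0$ and $0<\delta<(\rho^*-1)/2$. It is PSPACE-complete to distinguish the instances with peak at most $1+\delta$ from those with peak at least $\rho^*-\delta$. The hardness persists when $R$ has full row rank and the initial state is an equilibrium from which two users have left.

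The proof, given in the appendix, makes the transient evaluate a quantified Boolean formula. The hard instances have capacities and weights of exponentially different sizes. This is unavoidable unless P = PSPACE, since the simulation used in the proof takes polynomial time when all numerators and denominators are polynomially bounded.

### B. Optimal control with a real-time capacity constraint

Take unit capacities and $h_l=1$, and regard $\mathbf x(t)$ as a free input of the system (4) that keeps the route prices positive. Let $\mathbf v(\mathbf p)$ denote the right side of (4) under the dual controller. The cost functional in Theorem 1 of [6] can be written as:

$$J=\frac12\int_0^T\Big(|\dot{\mathbf p}|^2+|\mathbf v(\mathbf p)|^2\Big)dt+D(\mathbf p(T)) \tag{15}$$

Its minimum is $D(\mathbf p(0))$, and the dual controller attains it.

**Corollary 2:** Fix a rational $\alpha>0$. Given an instance with unit capacities and routes of at most two links, a horizon $T$ in binary and one link $l$, it is PSPACE-hard to decide whether the constraint $y_l(t)\le c_l$ on $[0,T]$ raises the infimum of (15).

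The proof is given in the appendix. Thus a single real-time capacity constraint turns a problem with an explicit decentralized solution into one whose exact value is intractable in the worst case.

## VII. Conclusions

This paper quantifies the transient capacity violations of the dual algorithm from feasible initial rates. Queueing-delay prices have an exactly computable worst case, which no regular profile improves. Unless P = PSPACE, this worst case is also the best approximation factor for the peak of an individual network that is achievable in polynomial time. Power-law prices reduce the worst case to $(e/\alpha)\ln K$ to leading order, and no profile does better to that order. The results concern the delay-free model and prices that are functions of a backlog. Feedback delays, prices that react to the instantaneous load, and the exact optimal profile for finite $K$ are not covered.

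## Appendix

### A. Proofs of Theorems 1 and 2

Both lower bounds use the following *test network*, with parameters $\pi>\pi'>0$ and a large integer $M$. All capacities are 1.

- Link 0 has initial price 0 and carries $M$ sources. Each sends at the rate $M^{-1}(a/q)^{1/\alpha}$, where $a:=(K-1)\pi$.
- Each of these sources also crosses $K-1$ *private* links of its own, whose initial price is $\pi$.
- Each private link also carries a single-link source with the rate $M^{-1}(\pi'/q)^{1/\alpha}$.

The routing matrix has full row rank and the initial state is feasible. Adding users that fill the private links makes this state an equilibrium. By symmetry, all private links have the same backlog $\beta(t)$, and:

$$z_0=\Big(\frac a{Z+p_0}\Big)^{1/\alpha},\qquad Z:=(K-1)f(\beta) \tag{16}$$

Suppose that the peak is at most $\rho$ and that $M\ge(\rho+1)/\eta$, where $0<\eta<1$. Then a private link has load at most $\eta$ while its price is at least $\pi'$. Hence:

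$$(1-\eta)\theta\le-\dot\beta\le\theta\quad\text{until }f(\beta)=\pi' \tag{17}$$

**Lemma 1:** For every $\rho\in(1,\rho^*)$, the following holds for all sufficiently small $\eta>0$, depending only on $\rho$, $n$ and $\alpha$. Let $z=(a/(Z+p))^{1/\alpha}$, where $Z$ and $p$ are absolutely continuous on $[t_0,t_1]$, $Z+p>0$, $Z(t_0)=a$, $p(t_0)=0$ and $Z(t_1)\le2\eta a$. If:

$$(1-2\eta)n\le-\dot Z\le(1+2\eta)n,\qquad \dot p\le(1+2\eta)(z-1)^+$$

then $z$ exceeds $\rho$ somewhere on $[t_0,t_1]$.

*Proof:* Assume that $z\le\rho$ throughout, and put $\Gamma(z)=(1-2\eta)n-(1+2\eta)(z-1)^+$. Since $\rho<n+1$, this is positive for small $\eta$. Differentiating $az^{-\alpha}=Z+p$ gives $a\alpha z^{-\alpha-1}\dot z\ge\Gamma(z)$. Thus $z$ increases from 1, and:

$$\frac{(1-2\eta)a}{(1+2\eta)n}\le t_1-t_0\le a\int_1^\rho\frac{\alpha z^{-\alpha-1}}{\Gamma(z)}\,dz$$

For small $\eta$, this contradicts $\Phi(\rho)<1/n$. ■

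*Proof of Theorem 1:* Let $f(b)=b$, and suppose that some $z_l$ reaches a value $\rho\in(1,n+1)$, for the first time at $t^*$. Let $t_0$ be the last earlier time at which $z_l=1$. On $[t_0,t^*]$ one has $\dot b_l=z_l-1$, so that $P:=b_l(t^*)>0$. Define on this interval:

$$Q(t):=b_l(t)+n(t^*-t)$$

Then $-\dot Q=n+1-z_l>0$, and hence $Q\ge P$.

Consider a source $r$ that crosses $l$, and write $q_r(t^*)=P+d_r$ with $d_r\ge0$. Its route has at most $K-1$ other links, each of whose prices falls at a speed of at most $\theta$. Therefore:

$$q_r(t)\le Q(t)+d_r\le\frac{Q(t)}P\,q_r(t^*)$$

Applying (3) and summing over these sources yields:

$$z_l(t)\ge\zeta(t):=\rho\,\big(P/Q(t)\big)^{1/\alpha}$$

The function $\zeta$ is increasing, with $\zeta(t_0)\le1$ and $\zeta(t^*)=\rho$. Choose $t_1\in[t_0,t^*]$ with $\zeta(t_1)=1$, and put $a=Q(t_1)$. Then $Q=a\zeta^{-\alpha}$, so that:

$$a\alpha\zeta^{-\alpha-1}\dot\zeta=n+1-z_l\le n+1-\zeta$$

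Integration over $[t_1,t^*]$ gives $a\Phi(\rho)\le t^*-t_1$. On the other hand, $n(t^*-t_1)\le Q(t_1)=a$. Hence $\Phi(\rho)\le1/n$, i.e. $\rho\le\rho^*$. Since the loads are continuous, $W(f)\le\rho^*$.

Now let $f$ be any regular profile, and suppose that $W(f)\le\rho$ for some $\rho\in(1,\rho^*)$. Rescale time and backlog so that $f'(0)=1$, and take $\eta$ as in Lemma 1. Choose $\pi$ so small that $|f'(b)-1|\le\eta$ whenever $f(b)\le(K-1)\pi$, and consider the test network with $\pi'=\eta\pi$. The price $p_0$ grows only when $z_0>1$, and so it never exceeds $a=(K-1)\pi$. By (16) and (17), the hypotheses of Lemma 1 hold up to the time at which the private prices reach $\pi'$. Thus $z_0$ exceeds $\rho$, a contradiction. This proves the second part and completes the first. ■

*Proof of Theorem 2:* For the first part, suppose that $z_l(t^*)=\rho>1$, and let $t_0$ be the last earlier time at which $z_l=1$. Then $B:=b_l(t^*)>0$ and $b_l\le B$ on $[t_0,t^*]$. Put $A=\theta(K-1)^{1/\gamma}$.

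For a source $r$ that crosses $l$, the number $q_r^{1/\gamma}$ is the $\ell_\gamma$ norm of the backlogs on its route, and it is at least $B$ at time $t^*$. Minkowski's inequality gives, for $0\le\tau\le t^*-t_0$:

$$q_r(t^*-\tau)^{1/\gamma}\le q_r(t^*)^{1/\gamma}+A\tau\le q_r(t^*)^{1/\gamma}e^{A\tau/B}$$

By (3), $z_l(t^*-\tau)\ge\rho e^{-\lambda\tau}$ with $\lambda=\gamma A/(\alpha B)$. Since $z_l(t_0)=1$, it follows that $t^*-t_0\ge\lambda^{-1}\ln\rho$. Consequently:

$$B\ge\int_0^{\lambda^{-1}\ln\rho}\big(\rho e^{-\lambda\tau}-1\big)d\tau=\frac{\psi(\rho)}\lambda$$

which is the claimed inequality $\alpha\psi(\rho)\le\gamma A$.

For the second part, let $\Lambda$ denote the expression in the large parentheses of (12). One may assume that $\Lambda>0$. Define:

$$F(g):=f^{-1}(e^g),\qquad H:=\alpha\ln\rho+s,\qquad k(u):=\min\{\rho,e^{(H-u)/\alpha}\}-1$$

Note that $C:=\int_0^Hk(u)\,du$ equals the left side of (12).

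Fix any real $g$, and consider the test network with $\pi=e^{g+H}$ and $\pi'=e^g$. When $\beta=F(g+u)$, the relation (16) and the hypothesis $W(f)\le\rho$ give $z_0-1\le k(u)$. By (17), at the time when $\beta$ reaches $F(g)$:

$$b_0\le\frac1{(1-\eta)\theta}\int_0^Hk(u)\,dF(g+u)$$

At the same time, the inequality $z_0\le\rho$ requires:

$$p_0\ge a\rho^{-\alpha}-(K-1)e^g=(K-1)(e^s-1)e^g=e^{g+H+\Lambda}$$

Letting $\eta\to0$, one obtains for every real $g$:

$$\theta F(g+H+\Lambda)\le\int_0^Hk(u)\,dF(g+u) \tag{18}$$

Define $G(g):=\int_0^Hk(u)F(g+u)\,du$. This function is positive, increasing and continuously differentiable, and integration by parts shows that $G'(g)$ is the right side of (18). Since $G(g+\Lambda)\le CF(g+H+\Lambda)$:

$$G'(g)\ge\frac\theta C\,G(g+\Lambda)$$

Let $\lambda:=\inf_gG'(g)/G(g)$, which is finite and at least $\theta/C$. Then $G(g+\Lambda)\ge e^{\lambda\Lambda}G(g)$ for all $g$, and hence:

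$$\lambda\ge\frac\theta C\,e^{\lambda\Lambda}\ge\frac\theta C\,e\lambda\Lambda$$

Thus $C\ge e\theta\Lambda$, which is (12). ■

### B. Proofs of Theorem 3 and Corollary 2

A *circuit* is a list of signals $s_1(\tau),\dots,s_N(\tau)$, $\tau\ge0$, which vanish at $\tau=0$. Its *drives* are $e_1=-1$ and $e_i=-\sum_{k<i}a_{ik}s_k$ for $i>1$, with nonnegative integers $a_{ik}$. Each gate $i$ has one of three types:

- *linear:* $s_i=e_i$;
- *rectifier:* $s_i=(e_i-d_i)^+$, with a nonnegative integer $d_i$;
- *filter:* $ds_i/d\tau=\lambda_i(e_i-s_i)$, with a positive rational $\lambda_i$.

Gate 1 is a filter, gate $N$ is a rectifier with $d_N=1$, and no rectifier feeds another rectifier directly.

**Lemma 2:** From a quantified Boolean formula one can construct in polynomial time a circuit such that $e_N\equiv0$ if the formula is false, and $e_N=2$ on $[21,21.5]$ if it is true.

*Proof:* After adding dummy variables, the formula has the form $\forall u_m\exists u_{m-1}\cdots\forall u_2\exists u_1\,\varphi_0$. It therefore equals $\varphi_m$, where $\varphi_j:=\neg\exists u_j\,\varphi_{j-1}$. Write $\operatorname{sat}(u)=\min(u^+,1)$ and define the signals:

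$$\omega_m=32(1-e^{-\tau/32}),\qquad u_j=\operatorname{sat}(\omega_j-13),\qquad \omega_{j-1}=16(\omega_j-12-2u_j)$$

for $j=m,\dots,1$. Call the time interval on which $\omega_m\le16$ the block of level $m$. A block of level $j\ge1$ contains two blocks of level $j-1$: one on which $\omega_j\in[12,13]$ and $u_j=0$, and one on which $\omega_j\in[14,15]$ and $u_j=1$. On a block of level $j$, the signals $u_{j+1},\dots,u_m$ are constant bits, and $\omega_j$ runs from 0 to 16 at a speed between $16^{m-j}/2$ and $16^{m-j}$.

Let $g_0\in[0,1]$ be the value of $\varphi_0(u_1,\dots,u_m)$ computed with $\min$, $\max$ and $u\mapsto1-u$. Let $\chi$ be the sum of two symmetric triangular pulses of height 1, supported on $[13-\frac1{16},13]$ and $[15-\frac1{16},15]$. For $j=1,\dots,m$, set:

$$\frac{dv_j}{d\tau}=16^{m-j}\Big(\min\{g_{j-1},\chi(\omega_j)\}-v_j\Big),\quad v_j(0)=0,\qquad g_j=\operatorname{sat}(2-10^6v_j)$$

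Note that $v_j\in[0,1]$ at all times.

It is claimed that, on each block of level $j$, the signal $g_j$ equals $\varphi_j(u_{j+1},\dots,u_m)$ whenever $\omega_j\in[15,16]$. This is clear for $j=0$. For $j\ge1$, the two pulses occur exactly when $\omega_{j-1}\in[15,16]$ in the two sub-blocks. By induction, the input of $v_j$ on the block consists of one pulse for each sub-block on which $\varphi_{j-1}$ is true. With $\omega_j$ as the independent variable, the filter has a rate between 1 and 2, and each pulse has area $1/32$. Hence, for $\omega_j\in[15,16]$:

- if there is no pulse, then $v_j\le e^{-15}<10^{-6}$ and $g_j=1$;
- if there is a pulse, then $v_j\ge e^{-8}/32>2\cdot10^{-6}$ and $g_j=0$.

This proves the claim. Now take:

$$e_N=2\min\big\{g_m,\ \operatorname{sat}(4\omega_m-60),\ \operatorname{sat}(64-4\omega_m)\big\}$$

Since $\omega_m\in[15.25,15.75]$ for $\tau\in[21,21.5]$, this drive has the required properties.

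It remains to put these signals in the prescribed form. One has $\omega_m=-32s_1$ with $\lambda_1=1/32$. All other operations are filters, positive parts and integer affine combinations. The inputs of the filters $v_j$ vanish at $\tau=0$, as does $e_N$. Replace every signal by its deviation from its initial value, which is an integer of polynomial length. A positive part then becomes $(e+c)^+-c^+$. This is a rectifier if $c\le0$, and it equals $e+(-e-c)^+$ if $c>0$. Finally, insert gates of the form $s=-s_k$ to correct signs and to separate rectifiers. ■

**Lemma 3:** From a circuit one can construct in polynomial time rationals $\mu,\varepsilon\in(0,\frac14]$ and an instance with unit capacities, routes of at most two links, full row rank and a distinguished link $N$ with $p_N(0)=0$. Its initial state is an equilibrium from which one user has left. Even if a continuous extra load with values in $[0,\varepsilon^{N+1}]$ is added to link $N$, the initial state is feasible and:

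1. $z_l(t)\le1+\delta$ for all $l$ and $t$.
2. If $e_N\equiv0$, then $z_N(t)<1$ and $p_N(t)=0$ for all $t$.
3. If $e_N(\mu t)=2$, then $p_N(t)\ge\varepsilon^N/2$.

*Proof:* Let $A\ge1$ bound all the sums $\sum_ka_{ik}$, and let $S\ge1$ bound the magnitudes and the Lipschitz constants of all signals. By induction on the gates, $S$ can be taken to have polynomial length. Choose $\mu\le\frac14$ of polynomial length so that $\mu\lambda_i\le1$ for every filter and:

$$8\mu S(2A+1)^N\le\frac1{200A} \tag{19}$$

Below, the constant in $O(\varepsilon)$ is independent of $\varepsilon$ and $t$, and is at most exponential in a fixed polynomial of the size of the circuit. Thus a sufficiently small $\varepsilon$ also has polynomial length.

*Construction.* Put $\kappa_i=1$, $\mu\lambda_i$ or $\frac12$ according to whether gate $i$ is linear, a filter or a rectifier. Gate $i$ is represented by a link $i$, whose initial price $\pi_i$ is 0 for a rectifier and $1/(\alpha\kappa_i)$ otherwise. A rectifier also has two helper links $i'$ and $i''$ with initial price $1/\alpha$. The sources are as follows.

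- For each $a_{ik}>0$, a source has the route $\{i,k\}$ and the initial rate $\alpha\kappa_ia_{ik}\varepsilon^{i-k}(\pi_i+\pi_k)$.
- If $i$ is not a rectifier, a source has the route $\{i\}$. Its initial rate is chosen so that $y_i(0)=1$, except that $y_1(0)=1-\varepsilon\kappa_1$.
- If $i$ is a rectifier, two sources have the routes $\{i,i'\}$ and $\{i,i''\}$, with equal initial rates chosen so that $y_i(0)=1-\varepsilon^id_i/2$. A single-link source brings the initial load of each helper to 1.

The initial rates in the last two items are $1+O(\varepsilon)$ and $\frac12+O(\varepsilon)$, respectively. Every link has a single-link source or shares a two-link source with a helper, so $R$ has full row rank. One more user of rate $\varepsilon\kappa_1$ on link 1 makes the state an equilibrium. The initial slack $\varepsilon^N/2$ of link $N$ accommodates the extra load.

*Dynamics.* Write $p_i=\pi_i+\varepsilon^i\sigma_i$, and write the common price of the two helpers as $1/\alpha+\varepsilon^i\xi_i$. Consider an interval starting at $t=0$ on which all $|\sigma_i|$ and $|\xi_i|$ are at most $S+1$. Since every $q_r(0)\ge1/\alpha$:

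$$x_r-x_r(0)=-\frac{x_r(0)}{\alpha q_r(0)}\big(q_r-q_r(0)\big)\big(1+O(\varepsilon)\big)$$

In particular, the source associated with $a_{ik}$ changes its rate by $-\varepsilon^i(\kappa_ia_{ik}\sigma_k+O(\varepsilon))$. On link $k$, this is only $O(\varepsilon)$ in units of $\varepsilon^k$. Put $\hat e_1=-1$ and $\hat e_i=-\sum_ka_{ik}\sigma_k$ for $i>1$. Then, for a linear gate or a filter:

$$\dot\sigma_i=\varepsilon^{-i}(y_i-1)=\kappa_i(\hat e_i-\sigma_i)+O(\varepsilon) \tag{20}$$

For a rectifier:

$$\begin{aligned}\dot\sigma_i-\nu_i=\varepsilon^{-i}(y_i-1)&=\tfrac12(\hat e_i-d_i)-\sigma_i-\xi_i+O(\varepsilon)\\ \dot\xi_i=\varepsilon^{-i}(y_{i'}-1)&=-\tfrac12\sigma_i-\xi_i+O(\varepsilon)\end{aligned} \tag{21}$$

where $\nu_i\ge0$ accounts for the projection and satisfies $\nu_i\sigma_i=0$.

*Error estimate.* Compare these variables with the circuit at time $\mu t$. Put $u=\sigma_i-s_i$ and, for a rectifier, $v=\xi_i+s_i/2$. Both vanish at $t=0$. Let $E_i$ be the supremum over the interval of $|u|$, or of $(u^2+2v^2)^{1/2}$ for a rectifier. Then $|\hat e_i-e_i|\le\Delta_i:=A\max_{k<i}E_k$, with $\Delta_1=0$.

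For a linear gate or a filter, (20) gives $E_i\le\Delta_i+\mu S+O(\varepsilon)$. For a rectifier, put $\bar\nu=\frac12(d_i-e_i)^+$, so that $\frac12(e_i-d_i)=\frac12s_i-\bar\nu$ and $\bar\nu s_i=0$. Then $u(\nu_i-\bar\nu)\le0$, and (21) gives, almost everywhere:

$$\frac12\frac d{dt}(u^2+2v^2)\le-(u^2+2uv+2v^2)+(u^2+2v^2)^{1/2}\Big(\frac{\Delta_i}2+2\mu S+O(\varepsilon)\Big)$$

Since $u^2+2uv+2v^2\ge\frac14(u^2+2v^2)$, all three types of gate satisfy:

$$E_i\le2\Delta_i+8\mu S+O(\varepsilon)$$

By induction and (19), every $E_i$ is at most $1/(100A)$ for small $\varepsilon$. The bound $S+1$ is therefore never reached, and the estimates hold for all $t$.

Property 1 follows from (20) and (21). If $e_N\equiv0$, then $s_N\equiv0$ and (21) gives $\varepsilon^{-N}(y_N-1)<-\frac14$, which is property 2. If $e_N(\mu t)=2$, then $s_N(\mu t)=1$ and $\sigma_N(t)\ge0.99$, which is property 3. ■

*Proof of Theorem 3:* Deciding the truth of a quantified Boolean formula is PSPACE-complete [17]. Given a formula, apply Lemmas 2 and 3. Fix a positive rational $\eta\le\min\{\delta,1/200\}$ that is small enough for Lemma 1 with $\rho=\rho^*-\delta$. Put:

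$$c'=\varepsilon^{N+1}/K^2,\qquad P_0=21.25/\mu,\qquad P=P_02^{-\alpha j}$$

where the integer $j$ is polynomially bounded and large enough that $P\le\eta^\alpha\varepsilon^N/2$. Add the following to the network:

- $K-1$ *ramp* links, with capacity $c'$ and initial price $P_0$;
- a link 0, with capacity $c_0=\eta c'/K$ and initial price 0;
- for each ramp link, a *control* source that crosses this link and link $N$, with the rate $c'(P/q)^{1/\alpha}$;
- a *probe* source that crosses all ramp links and link 0, with the rate $c_0((K-1)P/q)^{1/\alpha}$.

The new initial rates $c'2^{-j}$ and $c_02^{-j}$ are rational, the initial state is feasible, and $R$ still has full row rank. The second departed user is one that filled all the ramp links.

By Theorem 1, every load ratio stays below $K$. Hence the control sources add at most $\varepsilon^{N+1}$ to link $N$, so that Lemma 3 applies, and the probe adds at most $\eta$ to the load ratio of a ramp link. Denote the common price of the ramp links by $\beta(t)$.

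If the formula is false, then $p_N\equiv0$ and $\dot\beta\ge(P/\beta)^{1/\alpha}-1$. Thus $\beta\ge P$ at all times. The ramp links have load ratios at most $1+\eta$, and $z_0\le1$. The peak is therefore at most $1+\delta$.

If the formula is true, then $\beta\ge1/(4\mu)$ on $[0,21/\mu]$, and $p_N\ge\varepsilon^N/2$ on $[21/\mu,21.5/\mu]$. On both intervals, each control source sends at most $\eta c'$. Hence $\beta$ falls at a speed between $1-2\eta$ and 1 until it reaches zero, which happens before $21.5/\mu$. The price $p_0$ remains zero until $\beta=P$. From that time on, Lemma 1 applies with $Z=(K-1)\beta$ and $a=(K-1)P$, and shows that $z_0$ exceeds $\rho^*-\delta$. This proves the hardness.

To prove membership in PSPACE, use the inner product $\langle\mathbf u,\mathbf u'\rangle=\sum_lc_lu_lu_l'$, and let $\mathbf V(\mathbf p)$ have the entries $z_l(\mathbf p)-1$. By Theorem 1, each rate may be capped at $K\max_lc_l$ without changing the solution. The magnitude and the Lipschitz constant of $\mathbf V$ are then at most $2^{\rm poly}$, where poly denotes a polynomial in the input length. Moreover, for all nonnegative $\mathbf p,\mathbf u$, and along the solution, respectively:

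$$\langle\mathbf V(\mathbf p)-\mathbf V(\mathbf u),\mathbf p-\mathbf u\rangle\le0,\qquad \langle\dot{\mathbf p}-\mathbf V(\mathbf p),\mathbf p-\mathbf u\rangle\le0 \tag{22}$$

The flow is therefore non-expansive, so that $\|\dot{\mathbf p}\|$ is non-increasing. By (6), and by weak duality applied to the feasible vector $\mathbf x(0)$:

$$t\|\dot{\mathbf p}(t)\|^2\le D(\mathbf p(0))-D(\mathbf p(t))\le\mathbf c^T\mathbf p(0)$$

Hence all load ratios are at most $1+\delta$ after the time $T=\mathbf c^T\mathbf p(0)/(\delta^2\min_lc_l)$.

On $[0,T]$, run the projected Euler scheme with step $\Delta$, rounding each entry of $\mathbf V$ to a multiple of $\Delta$ with error at most $\Delta$. Its piecewise linear interpolant $\hat{\mathbf p}$ satisfies the second inequality of (22), for $\mathbf u=\mathbf p(t)$, up to an error of $2^{\rm poly}\Delta$. Adding the corresponding inequality for $\mathbf p$ and using the first inequality gives $\|\hat{\mathbf p}-\mathbf p\|^2\le2^{\rm poly}T\Delta$.

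A step of size $2^{-\rm poly}$ thus determines the peak on $[0,T]$ to any fixed accuracy. Only the current iterate, a counter and the running maximum need to be stored. If all numerators and denominators of the data are polynomially bounded, then so are all the constants above, and the scheme runs in polynomial time. ■

*Proof of Corollary 2:* Let $\mathbf p$ be the trajectory under an arbitrary input, and $\bar{\mathbf p}$ the one under the dual controller. Since $\dot p_l\ge0$ whenever $p_l=0$, one has $\frac d{dt}D(\mathbf p)\ge-\mathbf v(\mathbf p)^T\dot{\mathbf p}$. Therefore:

$$J-D(\mathbf p(0))\ge\frac12\int_0^T|\dot{\mathbf p}-\mathbf v(\mathbf p)|^2dt$$

As in (22), $(\mathbf v(\mathbf p)-\mathbf v(\bar{\mathbf p}))^T(\mathbf p-\bar{\mathbf p})\le0$. Together with the Cauchy-Schwarz inequality, this gives:

$$|\mathbf p(T)-\bar{\mathbf p}(T)|^2\le\Big(\int_0^T|\dot{\mathbf p}-\mathbf v(\mathbf p)|\,dt\Big)^2\le2T\big(J-D(\mathbf p(0))\big)$$

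Take the instance of Lemmas 2 and 3, with $l=N$ and $T=21/\mu$. If the formula is false, the dual controller obeys the constraint and the infimum is $D(\mathbf p(0))$. If it is true, then $\bar p_N(T)\ge\varepsilon^N/2$, whereas the constraint forces $p_N(T)=0$. The infimum is then at least $D(\mathbf p(0))+\varepsilon^{2N}/(8T)$. ■
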